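# LACAG: Layered Curvature-aided Gradient Method and the Cost of a Finite Token in Random-Walk Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SUCAG method of Wai, Freris, Nedić and Scaglione minimizes a sum of functions held by $N$ agents by passing a token along a random walk. Its asymptotic rate does not depend on the graph, but its token holds a $d\times d$ matrix of exact real numbers. We study tokens of finitely many bits. The walk is any irreducible reversible Markov chain. The agents have unlimited memory and computing power, and they know the route taken so far.

For strongly convex quadratics and all sufficiently small $\epsilon$, a token of $s$ words of $\log(1/\epsilon)$ bits needs $\Theta(d/\sqrt{\Gamma s})$ hops to reach accuracy $\epsilon$, provided that $s$ and $d^2/s$ exceed a constant depending on the chain. Here $\Gamma$ is the cost per step to an evader who foresees the walk, hides in vertex sets that it misses, and pays the cut capacity of each new hiding place. The constants in $\Theta$ are absolute, and the lower bound holds for all protocols. The upper bound comes from a curvature-aided method that stores different digits of the Hessian in different parts of the network. For a token of fixed, at least logarithmic length $m$, the best asymptotic linear rate is $\Theta(mQ_*/d)$ bits of accuracy per hop, where $Q_*$ is the minimum cut of the chain. This second result also covers smooth strongly convex problems with a Lipschitz Hessian.

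## 1 Introduction

Suppose that $N\ge2$ agents wish to solve
$$\min_{\theta\in\mathbb R^d}F(\theta),\qquad F(\theta):=\frac1N\sum_{i=1}^N f_i(\theta),\tag{1}$$
where only agent $i$ knows $f_i$. In a token method [2], their sole means of communication is one message that performs a random walk on the network. The guarantees for first-order token methods involve the mixing or hitting time of the walk [5, 6]. Wai *et al.* [1] placed an aggregated Hessian in the token, building on [3] (see also [4]), and obtained an asymptotic rate that involves neither the graph nor $N$.

This improvement replaces a vector by a matrix, and it assumes that the matrix is transmitted exactly. It leaves open how many hops are needed when the token has a given length, and which property of the network decides the answer.

Several lines of work come close to this question. The total number of bits needed for (1), or for regression, is studied in [7, 8, 9]. Methods that quantize or gradually learn the Hessian appear in [11, 12]. Arjevani and Shamir [10] bound the number of rounds under a structural assumption on the algorithm. They prove an assumption-free bound for one round and ask for such bounds with many rounds. A memory–precision trade-off for one-pass regression is proved in [13]. None of these results determines the joint effect of the token length and the topology.

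This paper determines that effect up to absolute constants, for every irreducible reversible walk, in the two regimes stated in the abstract. The lower bound compares what the two sides of a cut know about the solution, and chains these comparisons along the path of an evader. The upper bound is attained by the *LAyered Curvature-Aided Gradient* (LACAG) method, whose progress follows the same evasion problem. The answer is not determined by the orders of the minimum cut and the cover time: attaching one extra leaf to a network can change it by a power of $N$ (Section 4).

**Notation.** Logarithms are to base 2, and $\ell:=\log(1/\epsilon)$ with $\epsilon\le1/2$. The norm $\|\cdot\|$ is Euclidean or spectral. We write $h$ for differential entropy, $\mathsf H$ for discrete entropy and $I(\cdot\,;\cdot)$ for mutual information. The positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, are absolute. The constant $C_P$ depends only on the transition matrix $P$. All constants may change from line to line.

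### 1.1 Overview of the Token Model

The route $i_0,i_1,\dots$ is a Markov chain on $V=\{1,\dots,N\}$ with transition matrix $P$ and stationary law $\pi$. At time $t$, agent $i_t$ reads the token, draws $i_{t+1}$ and sends it $m$ bits. The message may depend on the agent's function, everything it has received, shared randomness and the route up to $i_{t+1}$.

The *hop complexity* $T(\epsilon,m)$ of a problem class is the least $T$ for which some protocol lets agent $i_T$ output a point within $\epsilon$ of the minimizer $\theta^\star$, with probability at least $2/3$ on every instance.

For an edge $e=\{u,v\}$, put $Q(e):=\pi_uP_{uv}=\pi_vP_{vu}$. Let $Q(S)$ be the total weight of the edges leaving $S$, and let $Q_*:=\min_{\emptyset\ne S\ne V}Q(S)$. For simple random walk on a graph $(V,E)$, $Q_*$ is the edge connectivity divided by $2|E|$.

An *evasion schedule* for a time interval splits it into consecutive intervals $I_1,\dots,I_R$. It assigns to each $I_r$ a nonempty set $S_r\subset V$ that the token does not visit during $I_r$. Its cost is $\sum_rQ(S_r)$. Let $W_t$ be the least cost of a schedule for $\{0,\dots,t\}$, and define the *evasion rate*
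$$\Gamma:=\lim_{t\to\infty}W_t/t.\tag{2}$$

The reason for this definition is as follows. In $T$ hops, about $mTQ(S)/d^2$ bits per Hessian entry can leave $S$. We will show that this also limits, up to lower-order terms, the number of bits of accuracy that the other agents can gain before they must consult $S$ again.

## 2 The LACAG method

We describe the method for quadratics $f_i(\theta)=\frac12\theta^\top H_i\theta+c_i^\top\theta$, with $H:=\frac1N\sum_iH_i$. Numbers are written in base $2^b$, with $b$ given in (6), and $\rho:=2^{-b}$. We write $[w]_r$ for the vector $w$ rounded down, coordinatewise, to multiples of $\rho^{r+1}$.

Put $\lambda_j:=2^jQ_*$, and let $\mathcal M_j$ be the family of inclusion-minimal nonempty sets $S$ with $Q(S)<\lambda_j$. Thus $\mathcal M_0=\{V\}$. Let $J\ge1$ be the first index with $\lambda_J>\max_iQ(\{i\})$, so that $\mathcal M_J$ consists of all singletons. These are *extreme sets* in the sense of connectivity augmentation [20]. Let $\mathcal S:=\bigcup_{j=1}^J\mathcal M_j$, and let $j_S$ be the first level at which $S$ occurs.

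Fix an integer $q\ge2$ and set
$$a_S:=q2^{j_S}-2\ \ge\ \frac{qQ(S)}{2Q_*},\qquad a:=\max_{S\in\mathcal S}a_S.\tag{3}$$
The method first constructs a decomposition
$$H=D_V+\sum_{S\in\mathcal S}D_S,\qquad\|D_S\|\le\rho^{a_S+1}\quad(S\in\mathcal S),\tag{4}$$
in which every agent knows $D_V$ and every member of $S$ knows $D_S$. It then treats each $S\in\mathcal S$ as a single component, last evaluated at an iterate $\theta^{k_S}$, and tracks
$$g:=\sum_{S\in\mathcal S}\big[c_S+D_S\theta^{k_S}\big]_{k_S+a_S}.\tag{5}$$
Here $c_{\{i\}}:=c_i/N$, and $c_S:=0$ for larger sets. The vector $D_V\theta+g$ is a curvature-aided estimate of $\nabla F(\theta)$.

> **Algorithm 1 (LACAG).** Input: $q$ and $n:=\lceil\ell/b\rceil$.
>
> 1. Construct (4) as in Section 2.1.
> 2. Set $\theta^0=0$, $k=0$ and all $k_S=0$. Accumulate $g$ until every agent has been visited.
> 3. From then on, the agent $i$ holding the token repeats the following.
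>    - For every $S\in\mathcal S$ containing $i$, set $k_S\leftarrow k$ and replace the corresponding term of (5).
>    - If $k=n$, or $k=k_S+a_S$ for some $S$, stop repeating and pass the token.
>    - Otherwise set $\theta^{k+1}:=[-D_V^{-1}g]_{k+1}$ and $k\leftarrow k+1$.
> 4. Once $k=n$, continue until every agent has received $\theta^n$.

The counters $k$ and $k_S$ depend only on the route.

### 2.1 Distributed Implementation

Each agent splits every entry of $H_i/N$ into layers. Layer $0$ contains the integer part and digits $1,\dots,2q$. For $1\le j<J$, layer $j$ contains digits $q2^j+1,\dots,q2^{j+1}$. The remaining digits stay with their owner and become part of $D_{\{i\}}$.

Call a spanning forest *$j$-admissible* if each member of $\mathcal M_j$ lies within one tree and each tree contains such a member. Every digit position of every entry in layer $j$ is assigned a $j$-admissible forest. The token sums the digits over each tree and distributes the sum to that tree. The sum is then credited to $D_S$ for one fixed $S\in\mathcal M_j$ in the tree.

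Every digit is credited exactly once, so the identity in (4) holds. For $S\in\mathcal S$, the entries of $D_S$ lie in $[0,N\rho^{a_S+2}]$. This gives the norm bound in (4), because $Nd\rho\le1$.

## 3 Convergence Analysis

We use the following assumptions, with $d\ge2$ and $\kappa\ge3$.

**A1.** Each $f_i$ is twice continuously differentiable, with $0\preceq\nabla^2f_i\preceq\kappa I$ and $\|\nabla f_i(0)\|\le1$. The function $F$ is $1$-strongly convex.

**A2.** The Hessian of $F$ is $L_H$-Lipschitz. For quadratics we take $L_H=0$.

**A3.** The route is an irreducible reversible Markov chain, independent of the functions, with any initial state.

A1 implies $\|\theta^\star\|\le1$. Define
$$b:=\lceil\log(20Nd\kappa(1+L_H))\rceil,\qquad T_0:=C_P+\frac{d^2b}{mQ_*}.\tag{6}$$
The start-up term $T_0$ does not depend on $\epsilon$.

**Theorem 1.** *Assume A1–A3. For the class of problems with quadratic components, the following hold.*

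1. *For every $m\ge1$,*
$$T(\epsilon,m)\ge c\left(d\sqrt{\frac{\ell}{\Gamma m}}+\frac{d\ell}{mQ_*}\right)-2T_0.$$
2. *If $m\ge C_P(\ell+db)$, then LACAG gives*
$$T(\epsilon,m)\le Cd\sqrt{\frac{\ell}{\Gamma m}}+CT_0.$$
3. *If $m\ge2b$, then*
$$T(\epsilon,m)\le C\frac{d\ell}{mQ_*}+CT_0+C_Pd.$$

*For the full class A1–A2, the same statements hold once the additive terms $CT_0$ and $C_Pd$ in parts 2 and 3 are multiplied by $\kappa\log(2+L_H)+\log(2\ell)$.*

Letting $\epsilon\to0$, and enlarging $C_P$, gives the following.

**Corollary 1.** *Assume A1–A3.*

1. *For quadratics, let $m=\lceil s\ell\rceil$ with $C_P\le s\le d^2/C_P$. Then $T(\epsilon,m)=\Theta\big(d/\sqrt{\Gamma s}\big)$ for all sufficiently small $\epsilon$.*
2. *For either class and any fixed $m\ge2b$, $T(\epsilon,m)=\Theta\big(d\ell/(mQ_*)\big)$ for all sufficiently small $\epsilon$.*

In high dimension, the first statement covers the range from a vector token to a matrix token, up to a factor depending on the chain. The condition number does not enter the leading term.

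The second statement gives the cost of the rate proved in [1], which is of order $1/\kappa$ bits per hop. Among tokens with $m\ge2b$, that order is attainable exactly when $m=\Omega(d/(\kappa Q_*))$. Since $Q_*\le1/N$, a rate independent of the network requires a token that grows at least linearly with $N$.

The next lemma collects the facts we need about $\Gamma$. Here $t_{\rm cov}$ is the expected cover time from the worst initial state.

**Lemma 1.** *Under A3, the limit (2) exists almost surely and is a constant. Moreover:*

1. $Q_*/(t_{\rm cov}+1)\le\Gamma\le\min\{3\pi_{\max}/t_{\rm cov},\ 2Q_*^2\}$.
2. *The first time at which $W_t\ge w$ has expectation at most $4w/\Gamma+C_P$.*
3. *Every finite route has an optimal schedule with $S_r\cap S_{r+1}=\emptyset$ for all $r$.*

### 3.1 Proof of Theorem 1

We prove the upper bounds first. The lemmas are proved in the appendices.

The first step shows that all layers together use only a constant multiple of the capacity of each edge, however many layers there are.

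**Lemma 2.** *We have $|\mathcal S|\le2N$. There are random $j$-admissible forests $\mathcal F_j$, $0\le j<J$, such that every edge $e$ satisfies*
$$\sum_j\lambda_j\Pr(e\in\mathcal F_j)\le12\,Q(e).$$

**Lemma 3.** *Let $m\ge2b$. Suppose that level $j<J$ has at most $u2^j$ positions, and that each agent holds an integer of magnitude less than $2^b$ for each position. One can assign a $j$-admissible forest to each position of level $j$ so that all agents learn the sums over their trees within $Cub/(mQ_*)+C_P$ hops in expectation.*

**Lemma 4.** *Steps 2–4 of Algorithm 1 need a token of at most $Cdab$ bits, and $\|\theta^k-\theta^\star\|\le\rho^k$ for all $k\le n$. Count time from the start of step 3, and let $k(t)$ be the value of $k$ when the token leaves $i_t$. Then*
$$k(t)\ge\min\{n,\ qW_t/(2Q_*)\}.$$

**Part 2.** Apply Lemma 3 with $u=3qd^2$, followed by Lemmas 4 and 1. The expected duration of Algorithm 1 is at most
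$$\frac{Cqd^2b}{mQ_*}+\frac{8nQ_*}{q\Gamma}+C_P.$$
Choose $q:=2+\big\lfloor\frac{Q_*}{db}\sqrt{\ell m/\Gamma}\big\rfloor$. Since $n\le\ell/b+1$, the duration is at most $Cd\sqrt{\ell/(\Gamma m)}+CT_0$. The required token length is
$$Cdab\le C_P\big(db+\sqrt{\ell m}\big),$$
which is at most $m$ when the constant in the hypothesis is large enough. Markov's inequality completes the proof.

**Part 3.** Here iterative refinement with a quantized preconditioner suffices, as in [9, 11]. Put $q:=2+\lfloor n/d\rfloor$ and $\eta:=\rho^q$, and sum only layer $0$. Then $\|H-D_V\|\le Nd\rho^{2q}\le\eta/20$, so $\|D_V^{-1}\|\le2$. Starting from $\theta^0=0$, all agents compute
$$\theta^{k+1}=\theta^k-D_V^{-1}\sum_i\big[\nabla f_i(\theta^k)/N\big]_{q(k+1)}.$$
The total rounding error is at most $\eta^{k+1}/20$. By induction, $\|\theta^k-\theta^\star\|\le\eta^k$, so $d$ iterations suffice.

An agent's first rounded gradient has $O(q)$ digits per coordinate, and so does each difference of two successive ones. A $0$-admissible forest is a spanning tree, so Lemma 3 sums these digits over all agents in $Cdqb/(mQ_*)+C_P$ expected hops per iteration. Including layer $0$, the total is $Cd^2qb/(mQ_*)+C_Pd$. This gives part 3. Appendix F extends parts 2 and 3 to nonquadratic problems.

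**Part 1.** We may assume $d=2p$, by adding a decoupled coordinate when $d$ is odd. Draw $x,\xi_1,\dots,\xi_N$ independently from $\mathcal N(0,I_d)$. Independently, draw $A_1,\dots,A_N$ uniformly from the spectral unit ball of $\mathbb R^{p\times p}$. Put
$$g_i:=\xi_i-\frac1N\sum_j\xi_j,\qquad H_i:=\begin{pmatrix}2I&A_i^\top\\A_i&2I\end{pmatrix},\qquad c_i:=g_i-H_ix.\tag{7}$$
Agent $i$ receives $U_i:=(A_i,c_i)$. We have $I\preceq H_i\preceq3I$, and the minimizer is $x$.

With probability at least $0.99$, all $\|c_i\|$ are at most $\sigma:=C\sqrt{d\log(2N)}$. Each agent runs the given protocol with linear term $c_i/\sigma$, replacing it by zero if its norm exceeds one. After rescaling, the output is within $\sigma\epsilon$ of $x$ with probability at least $0.66$.

By appending blank hops, we may assume that the horizon is $T=\max\{T(\epsilon,m),C_P\}$. Let $n_S$ count the hops that cross the cut $S$ in either direction. By the ergodic theorem and Lemma 1, with probability at least $0.9$,
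$$W_T\le2\Gamma T\qquad\text{and}\qquad n_S\le3TQ(S)\ \text{ for all }S.\tag{8}$$
By averaging, fix the random coins and a route satisfying (8) such that the success probability over (7) is at least $1/2$. The protocol is now deterministic, and the output is produced by a fixed agent $o$.

The *view* of a set $S$ at time $t$ consists of $U_S:=(U_i)_{i\in S}$ and all tokens received by its members up to time $t$. Let $\Phi_t(S)$ be the differential entropy of $x$ given this view. The next lemma says that neither side of a cut can know much more about $x$ than the other.

**Lemma 5.** *For every nonempty proper $S\subset V$ and every $t\le T$,*
$$\Phi_0(S)\ge h(x)-db,\qquad\Phi_t(S)\ge\Phi_0(S)-mn_S,\tag{9}$$
$$\Phi_t(S^c)\ge\Phi_t(S)-G(S),\qquad G(S):=Cdb+\frac{4mn_S}{d}.\tag{10}$$

Take an optimal schedule with consecutive sets disjoint, and let $t_r$ be the last time in $I_r$. The set $S_r$ receives nothing during $I_r$, and $S_r\subseteq S_{r-1}^c$. Hence, for $r\ge2$,
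$$\Phi_{t_r}(S_r)=\Phi_{t_{r-1}}(S_r)\ge\Phi_{t_{r-1}}(S_{r-1}^c)\ge\Phi_{t_{r-1}}(S_{r-1})-G(S_{r-1}).$$
Also $\Phi_{t_1}(S_1)=\Phi_0(S_1)$. The agent $o$ belongs to $S_R$ or to its complement. In either case,
$$h(x)-\Phi_T(\{o\})\le db+\sum_rG(S_r)\le CW_T\Big(\frac{db}{Q_*}+\frac{mT}d\Big).\tag{11}$$
The last step uses (8) and $Q(S_r)\ge Q_*$.

A ball of radius $\sigma\epsilon$ has standard Gaussian measure at most $\alpha:=(e\sigma^2\epsilon^2/d)^{d/2}$. Fano's inequality therefore gives
$$h(x)-\Phi_T(\{o\})\ge\tfrac12\log(1/\alpha)-1\ge\tfrac12d\ell-Cdb.\tag{12}$$
Combining (8), (11) and (12), and using $W_T\ge Q_*$, we obtain
$$\ell\le C\Gamma T\Big(\frac b{Q_*}+\frac{mT}{d^2}\Big)\le\frac{C\Gamma m}{d^2}(T+T_0)^2.$$
Next apply (9) to the side of a minimum cut that contains $o$. With (8) and (12), this gives
$$d\ell\le Cdb+CmQ_*T\le CmQ_*(T+T_0).$$
Since $T\le T(\epsilon,m)+T_0$, the last two displays prove part 1. The instances (7) belong to both problem classes. ∎

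## 4 Examples

By Corollary 1, the network enters the quadratic hop complexity through the factor $\Gamma^{-1/2}$. Whenever $Q_*$ and $\pi_{\max}$ are both of order $1/N$, Lemma 1 gives $\Gamma^{-1/2}=\Theta(\sqrt{Nt_{\rm cov}})$. This covers simple random walk on every graph of bounded degree, with constants depending on the degree. The table lists orders of magnitude.

| Network | $Q_*$ | $t_{\rm cov}$ | Hops divided by $d/\sqrt s$ |
|---|---|---|---|
| Complete graph | $N^{-1}$ | $N\log N$ | $N\sqrt{\log N}$ |
| Two-dimensional torus | $N^{-1}$ | $N\log^2N$ | $N\log N$ |
| Cycle | $N^{-1}$ | $N^2$ | $N^{3/2}$ |
| Two equal cliques joined by an edge | $N^{-2}$ | $N^2$ | $N^2$ |
| Cycle with one weak leaf | $N^{-3/2}$ | $N^2$ | $N^{3/2}$ |
| Cycle with two opposite weak leaves | $N^{-3/2}$ | $N^2$ | $N^{7/4}$ |

The first four rows follow from Lemma 1 and standard cover times. In the last two rows, cycle edges have weight $1$ and leaf edges have weight $N^{-1/2}$.

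With two leaves, the evader can alternate between them. Their commute time is $\Omega(N^2)$, so $\Gamma=O(Q_*/N^2)$. This matches the lower bound in Lemma 1.

With one leaf, divide time into periods, each consisting of a cover followed by $\lceil\sqrt N\rceil$ visits to the leaf. A period has expected length $O(N^2)$. Every interval of a schedule that is in use from the end of the cover to the end of the period starts within that period. If one of these intervals uses a set that splits the cycle, it costs $\Omega(1/N)$. Otherwise each visit to the leaf forces a new interval, for a total cost of at least $\sqrt NQ_*=\Omega(1/N)$. Hence $\Gamma=\Omega(N^{-3})$, which matches the upper bound in Lemma 1.

The algorithm explains the difference. With one leaf, the whole cycle shares a precise copy of its own Hessian, so the neighbor of the leaf can answer on behalf of the cycle. With two leaves, the token must travel between two agents whose Hessians are both hard to export.

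## 5 Conclusions

For high-accuracy quadratic problems and tokens between a vector and a matrix, the evasion rate determines the number of hops, under the conditions of Corollary 1. For tokens of fixed length, the minimum cut determines the asymptotic linear rate. With finite tokens, the dependence on the network that SUCAG removes from the rate therefore reappears in the token length.

Two limitations remain. We have not quantified $C_P$, so the bounds are sharp only when the leading term exceeds a start-up time that depends on the network. They also need not match within absolute constants when $m$ lies between $\ell/C_P$ and $C_P(\ell+db)$.

## A Proof of Lemma 1

Schedules can be concatenated, so the optimal cost is subadditive over time intervals. Kingman's theorem [22] gives an almost surely constant limit for the stationary chain. Since $\pi>0$, the same limit holds from every initial state.

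*Part 1.* Split time into successive covers, each of conditional mean length at most $t_{\rm cov}+1$. No interval of a schedule contains a whole cover. Each cover therefore contains the start of an interval, which costs at least $Q_*$. This gives the lower bound.

Let $v$ be the worst initial state for the cover time. Repeatedly wait for a visit to $v$ and then for a cover starting there. The evader hides at $v$ during the wait, then at the vertex covered last, and at any other vertex for the final step. Each repetition costs at most $3\pi_{\max}$ and has mean length at least $t_{\rm cov}$. Alternatively, the evader occupies the side of a minimum cut opposite the token. It pays $Q_*$ per crossing, and crossings occur at rate $2Q_*$.

*Part 2.* Choose $L=L(P)$ so that, from any state, a block of $L$ steps has evasion cost at least $\Gamma L/2+1$ with probability at least $1/2$. Call such a block good. In any schedule, at most one interval meets a block without starting in it, and that interval costs at most $1$. The intervals starting in a good block therefore cost at least $\Gamma L/2$. It suffices to wait for $\lceil2w/(\Gamma L)\rceil$ good blocks, which takes at most $4w/\Gamma+2L$ steps in expectation.

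*Part 3.* Checking each edge shows that
$$Q(S\setminus S')+Q(S'\setminus S)\le Q(S)+Q(S').\tag{13}$$
Among optimal schedules, choose one that minimizes $\sum_r|S_r|$. If two consecutive sets were nested, we could merge their intervals, keep the smaller set and lower the cost. If they intersected without being nested, we could replace them by their two differences. By (13), this would not raise the cost, and it would lower $\sum_r|S_r|$. ∎

## B Proof of Lemma 2

Let $S\in\mathcal M_j$ and $S'\in\mathcal M_{j'}$, with $j\le j'$. Suppose that they intersect and are not nested. Minimality gives $Q(S\setminus S')\ge\lambda_j>Q(S)$ and $Q(S'\setminus S)\ge\lambda_{j'}>Q(S')$, contradicting (13). Minimality of $S'$ also excludes $S\subsetneq S'$. Thus $S'\subseteq S$ or $S\cap S'=\emptyset$. In particular $\mathcal S$ is laminar, so $|\mathcal S|\le2N$.

We use Edmonds' theorem [19]. Given nonempty root sets $R_1,\dots,R_k$ in a digraph, there are arc-disjoint branchings, the $j$th reaching every vertex from $R_j$, provided that every nonempty $X$ is entered by at least $|\{j:R_j\cap X=\emptyset\}|$ arcs. Replacing edges by pairs of opposite arcs, clearing denominators and taking limits gives the following weighted form.

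> Suppose that edge weights $w$ and numbers $\mu_j>0$ satisfy $w(\partial X)\ge\sum_{j:R_j\cap X=\emptyset}\mu_j$ for every nonempty $X$. Then there are random forests $B_j$, joining every vertex to $R_j$, with $\sum_j\mu_j\Pr(e\in B_j)\le2w(e)$.

*Reaching the sets.* Take $w=Q$, $R_j=\bigcup\mathcal M_j$ and $\mu_j=\lambda_j/2$. If $X$ misses $R_j$, it contains no member of $\mathcal M_j$, so $Q(X)\ge\lambda_j$. The hypothesis follows by summing a geometric series. We obtain forests with
$$\sum_j\lambda_j\Pr(e\in B_j)\le4Q(e).$$

*Connecting each set.* We reweight edges in the manner of [21]. Let $j(e)$ be the largest level at which both ends of $e$ lie in one member. For $e$ inside a member of $\mathcal M_j$, put $w_j(e):=Q(e)\lambda_j/\lambda_{j(e)}$.

Split $S\in\mathcal M_j$ into two nonempty parts. Let $j'\ge j$ be the largest level with a member $S'\subseteq S$ that is also split, say into $X$ and $X'$. The edges between $X$ and $X'$ have $j(e)=j'$, by laminarity and the choice of $j'$. By minimality of $S'$, their total $Q$-weight is
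$$\tfrac12\big(Q(X)+Q(X')-Q(S')\big)\ge\lambda_{j'}/2.$$
Hence every cut of the subgraph induced on $S$ has $w_j$-weight at least $\lambda_j/2$.

The weighted theorem, with a single root, now gives a random spanning tree of $S$ that contains $e$ with probability at most $4w_j(e)/\lambda_j$. Members of one level are disjoint, and $\sum_jw_j(e)\le2Q(e)$. These trees therefore add at most $8Q(e)$ to the load.

Let $\mathcal F_j$ be a maximal spanning forest of the union of $B_j$ and the trees of level $j$. It is $j$-admissible, and the total load is at most $12Q(e)$. ∎

## C Proof of Lemma 3

Every partial sum fits in $2b$ bits. Group the positions of each level into *jobs* of at most $\lfloor m/(2b)\rfloor$ positions, so that level $j$ has at most $4u2^jb/m+1$ jobs. Assign these jobs to forests in proportion to the law of $\mathcal F_j$, rounding up. The number $\varphi$ of forests on $V$ depends only on $N$. By Lemma 2, each edge $e$ is used by at most $YQ(e)$ jobs, where
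$$Y:=\frac{48ub}{mQ_*}+C_P.$$

A job sums toward the root of each tree and then distributes the result. This is a fixed sequence of at most $2N$ transmissions, using each directed edge of its forest once.

Let a *period* last until every directed edge $e$ has been traversed at least $LQ(e)+\varphi$ times. Successive traversals of a directed edge form a renewal process with mean spacing $1/Q(e)$. By the law of large numbers in $L^1$, we can choose $L=L(P)$ so that a period has mean length at most $2L$ from every state.

Split the jobs of each forest evenly into $B:=\lceil Y/L\rceil$ batches. Batch $r$ performs its $k$th transmission in period $r+k$, and agents store intermediate results. In any period, a directed edge serves at most one batch of each forest. Its load is therefore at most $YQ(e)/B+\varphi\le LQ(e)+\varphi$. All jobs finish within $B+2N$ periods, or $2Y+C_P$ expected hops. ∎

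## D Proof of Lemma 4

By (6), $\rho\le1/(20N)$ and $\|[w]_r-w\|\le\rho^r/(20N)$. By (4), $\|H-D_V\|\le1/2$, so $\|D_V^{-1}\|\le2$.

*Accuracy.* The claim holds for $\theta^0$. Suppose that it holds for $\theta^0,\dots,\theta^k$, and put $r:=\min_S(k_S+a_S)$. The algorithm maintains $r\ge k$. Since $\sum_{S\in\mathcal S}(c_S+D_S\theta^\star)=-D_V\theta^\star$,
$$\|g+D_V\theta^\star\|\le\sum_{S\in\mathcal S}\Big(\rho^{a_S+1+k_S}+\frac{\rho^{k_S+a_S}}{20N}\Big)\le\frac{\rho^r}5.\tag{14}$$
A new iterate is computed only when $r\ge k+1$. Its error is then at most $\frac25\rho^{k+1}+\frac1{20}\rho^{k+1}\le\rho^{k+1}$.

*Token length.* Every agent stores the iterates it has seen. Agent $i$ has seen them up to index $k_{\{i\}}\ge k-a$, so it suffices to transmit the last $a$ increments. The increment $\theta^j-\theta^{j-1}$ has norm at most $2\rho^{j-1}$ and coordinates in $\rho^{j+1}\mathbb Z$. It therefore takes $O(db)$ bits.

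The receiver can now compute $D_V\theta^k$. By (14), $\|g+D_V\theta^k\|\le(\kappa+2)\rho^k$, and the coordinates of $g$ lie in $\rho^{k+a+1}\mathbb Z$. A further $O(dab)$ bits identify $g$ exactly. The same length suffices for the partial sums in step 2. Any member of $S$ can recompute the old term of (5), so rounding errors do not accumulate.

*Progress.* Suppose that $k(t)<n$. Then $k(t)=k_S+a_S$ for some $S$, and $i_t\notin S$ because $a_S\ge1$. Let $t'$ be the last visit to $S$, with $t'=-1$ and $k(-1)=0$ if there was none. Then $k(t)=k(t')+a_S$, and the token avoids $S$ during $(t',t]$. Repeating this argument produces an evasion schedule with $k(t)=\sum_ra_{S_r}$. By (3), $k(t)\ge qW_t/(2Q_*)$. ∎

## E Proof of Lemma 5

**An entropy inequality.** Let $u,c\in\mathbb R^p$ and $A\in\mathbb R^{p\times p}$ have a joint density, and put $y=Au+c$. We claim that, whenever the entropies are finite,
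$$h(u,y)\ge2h(u\mid A,c)+\tfrac1ph(A\mid u,y)+\tfrac p2\log p-Cp.\tag{15}$$
This is the entropy dual, in the sense of [17], of the endpoint $k$-plane inequality [16]. We derive it because we need the size of the constant. A spherical Radon transform was used for a different communication lower bound in [9].

Put $\nu=2p+1$ and $k=p+1$, and let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. The Busemann–Straus–Grinberg inequality [14, 15] states that every bounded Borel set $K\subset\mathbb R^\nu$ satisfies
$$\mathbb E\,\mathrm{vol}_k(K\cap E)^\nu\le\frac{\omega_k^\nu}{\omega_\nu^k}\,\mathrm{vol}_\nu(K)^k,$$
where $E$ is a uniformly random $k$-dimensional linear subspace. Monotone convergence extends it to unbounded $K$.

Write $E$ as the graph of $X=(c,A)\in\mathbb R^{p\times k}$. The uniform law has density $z_0\Delta(X)^{-\nu}$, where $\Delta(X):=\det(I+X^\top X)^{1/2}$. It is the law of $G_2G_1^{-1}$ for independent standard Gaussian matrices $G_1\in\mathbb R^{k\times k}$ and $G_2\in\mathbb R^{p\times k}$. Evaluate this density at zero. Since $|\det G_1|$ is a product of independent $\chi_1,\dots,\chi_k$ variables and $\mathbb E\chi_j\ge\sqrt{j/2}$,
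$$z_0=(2\pi)^{-pk/2}\,\mathbb E|\det G_1|^p\ge(2\pi)^{-pk/2}(k!/2^k)^{p/2}.$$

For Borel $f\ge0$, take $K=\{t(1,u,y):0\le t\le f(u,y)^{1/k}\}$. Then
$$\mathrm{vol}_\nu(K)=\frac1\nu\int f^{\nu/k},\qquad\mathrm{vol}_k(K\cap E)=\frac{\Delta(X)}k\int f(u,Au+c)\,du.$$
The powers of $\Delta$ cancel, which leaves
$$\int\Big(\int f(u,Au+c)\,du\Big)^\nu dX\le Z\Big(\int f^{\nu/k}\Big)^k,\qquad Z:=\frac{k^\nu\omega_k^\nu}{z_0\nu^k\omega_\nu^k}.$$
Stirling's formula gives $\log Z\le-\frac{p^2}2\log p+Cp^2$.

Return to the random variables in (15). Let $\phi$ and $\psi$ be the densities of $(u,y)$ and $X$. Hölder's inequality, with $f=\phi^{k/\nu}$, gives
$$\iint\phi(u,Au+c)^{k/\nu}\psi(X)^{1-1/\nu}\,du\,dX\le Z^{1/\nu}.$$
Divide the integrand by the joint density of $(u,X)$ and apply Jensen's inequality. This yields
$$\nu h(u,X)-(\nu-1)h(X)-kh(u,y)\le\log Z.$$
The map $(u,A,c)\mapsto(u,A,y)$ preserves volume, so $h(u,X)=h(u,y)+h(A\mid u,y)$. The left side therefore equals $2p\,h(u\mid X)+h(A\mid u,y)-p\,h(u,y)$. This proves (15). By averaging, (15) also holds conditionally on any further random variable.

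**Proof of (9).** Let $\Pi$ be the list of messages that cross the cut up to time $t$. It is the transcript of a deterministic two-party protocol, and $\mathsf H(\Pi)\le mn_S$. The views of the two sides are equivalent to $(U_S,\Pi)$ and $(U_{S^c},\Pi)$. This gives the second inequality in (9).

For proper $S$, the Gaussian vector $(g_i)_{i\in S}$ has covariance at least $I/N$. The stacked matrix $(H_i)_{i\in S}$ is independent of $x$ and has squared norm at most $9N$. Hence
$$I(x;U_S)\le\tfrac d2\log(1+9N^2)\le db,$$
which is the first inequality.

**Proof of (10).** Write $x=(u,v)$, and define
$$A:=\sum_{i\in S}A_i,\qquad c=(c',c''):=\sum_{i\in S}c_i,\qquad y=(y',y''):=\sum_{i\in S}g_i-2|S|x.$$
Then $y'=A^\top v+c'$ and $y''=Au+c''$. The vector $z:=(x,y)$ is a nondegenerate Gaussian, is independent of $A$, and satisfies $h(z)\le2h(x)+\frac d2\log N$. The density of $A$ is bounded and compactly supported, and $\Pi$ takes finitely many values. All entropies below are therefore finite. We bound $h(z\mid\Pi)$ from both sides.

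For the lower bound, apply (15) to $(u,y'')$ given $\Pi$. Apply it again to $(v,y')$ given $(\Pi,u,y'')$. Conditioning reduces entropy, and $(A,c',u,y'')$ is equivalent to $(A,c,u)$. Adding the two inequalities gives
$$h(z\mid\Pi)\ge2h(x\mid A,c,\Pi)+\tfrac2ph(A\mid z,\Pi)+p\log p-Cp.$$
A matrix with independent $\mathcal N(0,1/(16p))$ entries has expected norm at most $1/2$. It therefore lies in the spectral unit ball with probability at least $1/2$, and that ball has volume at least $\frac12(\pi/(8p))^{p^2/2}$. Adding independent summands cannot decrease entropy, so
$$h(A\mid z,\Pi)\ge h(A)-\mathsf H(\Pi)\ge-\tfrac{p^2}2\log p-Cp^2-mn_S.$$
Since $(A,c)$ is a function of $U_S$, we obtain
$$h(z\mid\Pi)\ge2\Phi_t(S)-4mn_S/d-Cd.\tag{16}$$

The upper bound adapts the comparison of internal and external information in [18]. The $g_i$ have the law of independent Gaussians conditioned to sum to zero, so $U_S$ and $U_{S^c}$ are independent given $z$. Each transcript prefix $\Pi'$ restricts the inputs to a product set. They therefore remain independent given $(z,\Pi')$.

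Suppose that the next message $M$ leaves $S$. Then $I(z;M\mid U_S,\Pi')=0$, and
$$I(z;M\mid U_{S^c},\Pi')=\mathsf H(M\mid U_{S^c},\Pi')-\mathsf H(M\mid z,\Pi')\le I(z;M\mid\Pi').$$
The symmetric statements hold for messages entering $S$. Summing over all messages gives
$$I(z;\Pi)\ge I(z;\Pi\mid U_S)+I(z;\Pi\mid U_{S^c}).$$
Given either side's inputs, $z$ and $x$ determine each other, because $\sum_i(H_ix+c_i)=0$. Using (9), it follows that
$$h(z\mid\Pi)\le\Phi_t(S)+\Phi_t(S^c)+h(z)-\Phi_0(S)-\Phi_0(S^c)\le\Phi_t(S)+\Phi_t(S^c)+Cdb.\tag{17}$$
Comparing (16) and (17) proves (10). ∎

## F Nonquadratic Objectives

Both quadratic solvers end with every agent knowing the same point, and their hop bounds hold in expectation from any state. We may therefore run them repeatedly.

Given a common point $\bar\theta$ with $\|\bar\theta-\theta^\star\|\le2$, agent $i$ forms the quadratic with gradient $\nabla f_i(\bar\theta)+H_i(\theta-\bar\theta)$. Here $H_i$ is either $\kappa I$ or $\nabla^2f_i(\bar\theta)$. The linear term has norm at most $7\kappa$. After rescaling, minimizing the averaged model to accuracy $\delta$ is a quadratic problem satisfying A1, with $\ell'=\log(7\kappa/\delta)$.

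Put $M:=\max\{1,L_H\}$, and let $e_r$ be the distance to $\theta^\star$ after $r$ steps of a phase.

In the first phase, start from $0$ and use $H_i=\kappa I$ and $\delta=1/(4\kappa M)$. These are inexact gradient steps, so $e_{r+1}\le(1-1/\kappa)e_r+\delta$. After $\lceil\kappa\ln(4M)\rceil$ steps, the error is at most $1/(2M)$. Each step has $\ell'=O(b)$.

In the second phase, use $H_i=\nabla^2f_i(\bar\theta)$ and $\delta_r=2^{-2^{r+1}}/(2M)$. These are inexact Newton steps, so $e_{r+1}\le\frac M2e_r^2+\delta_r$. By induction, $e_r\le2^{-2^r}/M$, and $\lceil\log\ell\rceil$ steps suffice. Step $r$ has $\ell'=2^{r+1}+O(b)=O(\ell+b)$, so the token conditions hold after enlarging $C_P$.

The contributions of the terms $2^{r+1}$ form a geometric series. Its sum is $O(d\sqrt{\ell/(\Gamma m)})$ in part 2 and $O(d\ell/(mQ_*))$ in part 3. The terms $O(b)$ contribute $O(T_0)$ per solve, since
$$d\sqrt{\frac b{\Gamma m}}\le\frac{d^2b}{mQ_*}+\frac{Q_*}\Gamma\qquad\text{and}\qquad\frac{db}{mQ_*}\le T_0.$$
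There are $O(\kappa\log(2+L_H)+\log(2\ell))$ solves in all. Summing their expected durations and applying Markov's inequality proves the last assertion of Theorem 1. ∎
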